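# How Reflection-Positive Sequences with a Decaying Correlation Spectrum Can Be Learned in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are thought to build latent variables by representing each piece of data through the neighborhood it predicts. For which data is this principle enough? We prove that it is enough for every stationary token sequence with two properties. The first is reflection positivity, a symmetry familiar from equilibrium statistical mechanics. The second is that the canonical correlations between adjacent blocks of $d$ tokens satisfy $\sum_i\lambda_i^\alpha\le\chi$ for a fixed $\alpha<1$. From independent windows of length $2d$, our algorithm learns the law of $d$ tokens to expected total variation error $\varepsilon$. Its time is polynomial in $d$, $\chi$, $1/\varepsilon$ and the vocabulary size. In particular, every hidden Markov model with a stationary reversible hidden chain is learnable in polynomial time, without queries and without rank, separation or mixing assumptions. The theorem also covers hierarchical grammars that obey detailed balance, even when their parse trees are hidden, and quantized Gaussian signals with a fractional power-law spectrum. In each case it yields the denoiser of a discrete diffusion model at any noise level. The algorithm is a layerwise regression; we do not analyze gradient descent.

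## 1 Introduction

*Coarse-graining* replaces a long block of data by a few variables that retain what matters about it. Favero et al. (2025) proposed that diffusion models find such variables as word2vec does, from the statistics of the context. They studied the *Random Hierarchy Model* (RHM; Cagnetta et al., 2024), a grammar with random rules on a fixed tree. There they argued that the mechanism needs polynomially many samples and gives text that is coherent over growing lengths. They closed by suggesting that it generalizes the renormalization group and could be applied to physical systems.

This suggestion raises three questions. Which property of the data guarantees that the neighborhood carries the signal? Must the latent variables be discrete and well separated? Can errors made on short blocks be kept from growing on long ones?

Some property is needed. A small hidden Markov model (HMM) can encode parity with noise, for which no efficient learner is known (Kearns et al., 1994; Mossel & Roch, 2006). Existing guarantees exclude such examples through randomness or quantitative non-degeneracy. We show that a symmetry can do this instead. In a reflection-positive sequence, a feature of a block that predicts anything about the next block also predicts *its own mirror image* there. Correlations between neighbors then form an inner product on latent variables, and a learner can measure it.

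**Contributions.**

- We prove that every stationary reflection-positive sequence with $\sum_i\lambda_i^\alpha\le\chi$, for fixed $\alpha<1$, is learnable in total variation in time polynomial in $\chi$ and the other parameters (Theorem 3.1). No finite latent state is assumed.
- We deduce that all stationary reversible HMMs are learnable in polynomial time (Corollary 3.2). Diffusion denoisers are learnable in both settings (Corollary 3.3).
- We show that polynomial dependence on $\chi$ is necessary. We also show that mirror symmetry without positivity is insufficient, unless parity with noise is easy (Proposition 3.4).
- We verify the hypotheses for hierarchical grammars with detailed balance and for readouts of fractionally integrated Gaussian noise (Section 5).

### 1.1 Related work

**Learning hierarchical data.** Ren et al. (2026) prove that layerwise training learns a non-degenerate RHM from labeled sentences. Korchinski et al. (2026) prove that clustering recovers the latents of a balanced, separated RHM with a sample size nearly independent of depth. Parley et al. (2026) study random grammars with varying trees, using root labels. Wu & Cai (2026) bound the sample complexity of masked diffusion on latent-variable data for an empirical risk minimizer, without a running-time guarantee. Our theorem holds for every member of its class and bounds the running time. The RHM itself lies outside this class.

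**Learning hidden Markov models.** Efficient learners from samples assume nonsingular matrices (Mossel & Roch, 2006; Hsu et al., 2012), special transition structure (Sharan et al., 2017), or perturbed parameters (Bhaskara et al., 2019). Without such assumptions, short windows give a small average prediction error (Sharan et al., 2018), which does not control the law of a long block. Mahajan et al. (2023) introduced conditional queries to bypass the hardness. Liu & Moitra (2025) used them to learn every distribution of exactly low rank, which is the closest result to ours. Under reflection positivity we need neither queries nor exact low rank. To our knowledge, no polynomial bound was known for general reversible HMMs.

**Origin of the tools.** The Hilbert space of Section 4.1 is that of Osterwalder & Schrader (1973); see also Fröhlich et al. (1978). Its operators are observable operators (Jaeger, 2000). Conditionally independent views are a standard source of representations (Tosh et al., 2021). Koch-Janusz & Ringel (2018) chose coarse-grained variables by their information about the environment. Our spectral condition parallels the Rényi condition of Verstraete & Cirac (2006). The potential argument follows boosting for multiaccuracy (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Stagewise training and hybrid trajectories appear in imitation learning and filtering (Ross & Bagnell, 2010; Sun et al., 2016).

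## 2 Background and setup

Let $(X_t)_{t\in\mathbb Z}$ be a stationary sequence over a vocabulary $\mathcal V$ of size $v\ge2$. We write $p(x)$ for the probability of a word $x$, with $p(\emptyset)=1$, and $x_{i:j}$ for a subword, which is empty if $j<i$.

### 2.1 Reflection positivity

Fix a known involution $a\mapsto a^*$ of $\mathcal V$. It may be the identity, or it may exchange opening and closing brackets, for example. The *mirror image* of $x=x_1\cdots x_t$ is $x^*=x_t^*\cdots x_1^*$.

**Assumption 2.1 (reflection positivity).** For every word, $p(x^*)=p(x)$. For every $t$ and every $f:\mathcal V^t\to\mathbb R$,
$$\mathbb E\big[f(X_{1-t:0})\,f\big((X_{1:t})^*\big)\big]\ge0 .$$

### 2.2 Block–context correlations

Consider the normalized co-occurrence matrix of two adjacent blocks,
$$\left(\frac{p(xy)}{\sqrt{p(x)p(y)}}\right)_{x,y},$$
indexed by the words of length $d$ with positive probability. Its nonzero singular values $1=\lambda_1\ge\lambda_2\ge\cdots$ are the *canonical correlations*. The matrix can be exponentially large, in which case a training set rarely contains the same block twice.

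**Assumption 2.2 (decaying spectrum).** For known $\alpha\in[0,1)$ and $\chi\ge1$, we have $\sum_i\lambda_i^\alpha\le\chi$.

For $\alpha=0$ this says that the rank is at most $\chi$. The assumption is only an upper bound: it requires no spectral gap and no correlation to be large.

**Learning task.** The learner receives independent copies of $X_{1:2d}$. It returns conditionals $\hat p(a\mid x)$ for $|x|<d$, which define a law $\hat p$ on $\mathcal V^d$. Running time counts arithmetic operations and random draws.

## 3 How neighboring blocks reveal the distribution

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Under Assumptions 2.1 and 2.2, for every $\varepsilon\in(0,1/2]$, an algorithm with sample size and running time at most*
$$\left(\frac{d\,v\,\chi}{\varepsilon}\right)^{C/(1-\alpha)}$$
*returns a model with $\mathbb E\,\mathrm{TV}(p,\hat p)\le\varepsilon$ on $\mathcal V^d$. The model can be sampled and evaluated within the same time.*

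The expectation is over the training data and the algorithm's randomness. The error concerns the whole block, so it controls global coherence as well as local statistics. If $\chi$ grows polynomially with $d$, the length over which samples are accurate grows at least as a power of the training budget.

**Equilibrium sources.** A *reversible HMM* has a stationary hidden chain with $\pi(z)T(z,z')=\pi(z')T(z',z)$. Each token is drawn from an arbitrary law that depends on the current hidden state.

**Corollary 3.2.** *For every reversible HMM with at most $H$ states, windows of length $2d$ suffice to learn a sampler for $X_{1:d}$ with expected total variation error $\varepsilon$. The time and sample size are $\mathrm{poly}(H,v,d,1/\varepsilon)$.*

The emissions may be binary, the matrices singular, the states arbitrarily rare, and the chain reducible.

**Diffusion models.** Let $Y$ be obtained by corrupting each token independently at a given rate, either by masking or by uniform replacement. A discrete diffusion model is trained to predict $\mathbb P[X_i=\cdot\mid Y_{1:d}]$.

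**Corollary 3.3.** *Under the hypotheses of Theorem 3.1 or Corollary 3.2, and at any noise rate, these denoisers can be learned with expected $\ell_1$ error at most $\varepsilon$ for each $i$. The time and sample bounds have the same form as in those results.*

**Limits.** Neither assumption can simply be dropped.

**Proposition 3.4.**

*(i) Let $r\ge8$, $v=2r$, $d\ge3r\ln r$ and $H\le2^r/8$. Learning all reversible HMMs with $H$ states to expected error $1/4$ requires more than $H/4$ windows.*

*(ii) If Theorem 3.1 held with Assumption 2.1 weakened to $p(x^*)=p(x)$, then parity with noise rate $1/10$ would be learnable in polynomial time.*

The corollaries and the proposition are proved in Appendix E.

## 4 Theoretical analysis

A natural approach computes the latent variable of a block from that of a shorter one. The error can then be multiplied at every step. We instead learn the latents of all prefixes afresh at each length, and allow each of them to depend on the whole word. We show that any local inconsistency between consecutive latents supplies a feature that improves a regression. This cannot happen too often, so the latents become consistent. We then show that consistent latents give correct predictions.

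### 4.1 Latent variables from context

**Lemma 4.1.** *Under Assumption 2.1, there are vectors $Q(x)$ in a real Hilbert space $\mathcal H$ and operators $A_a$ of norm at most $1$ such that*
$$\langle Q(x),Q(y)\rangle=p(xy^*),\qquad A_aQ(x)=Q(xa),\qquad Q(x)=\sum_aQ(ax).$$
*Put $\Omega=Q(\emptyset)$ and $A_y=A_{y_k}\cdots A_{y_1}$ for $y=y_1\cdots y_k$. Then*
$$\langle\Omega,A_yw\rangle=\langle Q(y^*),w\rangle\qquad(w\in\mathcal H).\tag{1}$$
*Put $q(x)=Q(x)/p(x)$, or $0$ if $p(x)=0$, and $K_t=\sum_{|x|=t}p(x)q(x)q(x)^\top$. Then $K_t\preceq K_d$ for $t\le d$, and the nonzero eigenvalues of $K_d$ are the $\lambda_i$.*

The proof is in Appendix A. The vector $q(x)$ is the ideal latent variable of $x$, since $\langle\Omega,A_yq(x)\rangle=p(y\mid x)$ for every continuation $y$.

**Measurable vectors.** The learner cannot observe $q(x)$, but it can work with averages of these vectors. For a possibly randomized $f:\mathcal V^t\to[-1,1]$, let $[f]=\sum_x\mathbb E[f(x)]\,Q(x)$. For $f$ and $f'$ on lengths $t,t'\le d$, evaluated with independent randomness,
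$$\langle[f],[f']\rangle=\mathbb E\big[f(X_{1-t:0})\,f'\big((X_{1:t'})^*\big)\big].\tag{2}$$
This is a co-occurrence statistic of neighboring blocks. The vector $A_a[f]$ has the same form, with the function $xb\mapsto f(x)\mathbf 1[b=a]$.

### 4.2 The algorithm

We prove the theorem with error $4\varepsilon$, which suffices after rescaling $\varepsilon$. Set
$$\beta=\frac{\varepsilon}{dv},\qquad M=\frac{v\chi d^4}{\varepsilon^2},\qquad \theta=\frac{\beta}{12dM},\qquad \tau=\frac{\beta\theta^2}{v\chi^2}\left(\frac{\varepsilon}{17d^2}\right)^3,$$
$$k=\left\lceil\chi\,(\chi/\tau^2)^{1/(1-\alpha)}\right\rceil,\qquad \eta=\left(\frac{\tau}{2k}\right)^4,\qquad N=\lceil\chi/\eta\rceil .$$
Assumption 2.2 gives $\operatorname{tr}K_d\le\chi$. Hence $\lambda_i\le\chi/k$ for $i>k$, and
$$\sum_{i>k}\lambda_i\le\chi\,(\chi/k)^{1-\alpha}\le\tau^2.\tag{3}$$

Stage $n=0,\dots,d-1$ constructs $\hat p(\cdot\mid x)$ for $x\in\mathcal V^n$, with all entries at least $\beta$. We describe one stage.

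**Hybrid data.** For $0\le t\le n$, take $t$ real tokens and complete them with the model built so far:
$$\mu_t(x)=p(x_{1:t})\prod_{j=t+1}^n\hat p(x_j\mid x_{1:j-1}).$$
Write $\mathbb E_t$ for expectation under $\mu_t$. Also write $q_t(x)=q(x_{1:t})$ and $\hat p_t(x)=\hat p(x_t\mid x_{1:t-1})$.

**Features and context vectors.** Each position $t\in\{1,\dots,n\}$ holds a list $g_t=(g_{t,j})_j$ of features $\mathcal V^n\to[-1,1]$, initially empty. The *context vector* of a feature is
$$\psi_{t,j}=\mathbb E_t[g_{t,j}\,q_t].$$
It equals $[f]$, where $f$ completes a word of length $t$ with the model and applies $g_{t,j}$. Call $\Omega$, the $\psi_{t,j}$ and their images under the $A_a$ the *basic vectors*. By (2), they have norm at most $1$ and their inner products can be estimated.

**One round.** The stage consists of $N$ rounds, each with four steps.

1. *Measure.* From fresh samples, estimate all inner products of basic vectors. Form the empirical version $\hat S_t$ of $S_t=\mathbb E_t[g_tg_t^\top]$.

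2. *Regress.* Define the latents $h_0=\Omega$ and
$$h_t(x)=\sum_j\big[(I+\hat S_t)^{-1}g_t(x)\big]_j\,\psi_{t,j}.$$

3. *Compare.* For $1\le t\le n$, define the following functions of $x$:
$$c_t=\langle\Omega,A_{x_t}h_{t-1}\rangle,\qquad r_t=c_th_t-A_{x_t}h_{t-1},\qquad \omega_t=\frac1{(1+\|h_{t-1}\|^2)(1+\|h_t\|^2)}.$$
The *residual* $r_t$ would vanish for the ideal latents. Put $u_t=\langle\omega_tr_t,h_t\rangle\Omega-\omega_tr_t$ and define two *probes*,
$$\Phi_t=\omega_tr_t\in\mathcal H,\qquad \Phi_t'=\frac{\beta}{\hat p_t}\,\mathbf e_{x_t}\otimes u_t\in\mathbb R^v\otimes\mathcal H,$$
where $\mathbf e_a$ is a one-hot vector. Attach $\Phi_t$ to position $t$. If $t\ge2$, attach $\Phi_t'$ to position $t-1$.

4. *Extend.* For every position $t$ and every probe $\Phi$ attached to it, draw $x'\sim\mu_t$. Append to $g_t$ the feature $x\mapsto\langle\Phi(x),\Phi(x')\rangle$, computed from the estimated inner products and clipped to $[-1,1]$.

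The algorithm stores vectors by their coefficients on the basic vectors. In the analysis, the quantities of step 3 denote exact values.

**Output.** Choose one of the $N$ rounds uniformly at random. Use its latents to estimate the vector $(\langle\Omega,A_ah_n(x)\rangle)_a$. Let $\tilde p(\cdot\mid x)$ be the Euclidean projection of this estimate onto the simplex, and set
$$\hat p(a\mid x)=(1-v\beta)\,\tilde p(a\mid x)+\beta .$$

### 4.3 Sampling noise and local consistency

Let $h_t^\circ$ be defined as $h_t$, with $S_t$ in place of $\hat S_t$. Call a round *accurate* if the following hold uniformly over words:

- $\|h_t-h_t^\circ\|\le\eta$ for all $t$;
- the computed values of $\langle\Phi(x),\Phi(x')\rangle$ and $\langle\Omega,A_ah_n(x)\rangle$ are within $\eta$ of the exact ones.

This event is determined before step 4.

**Lemma 4.2.** *With $N^{O(1)}$ samples per round, each round is accurate with conditional probability at least $1-\eta$ given the past. Training, sampling and evaluation take time $N^{O(1)}$.*

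**Lemma 4.3.** *Let $\mathcal A$ be the event that the output round of a stage is accurate. For that round and every $1\le t\le n$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\;\mathbb E_{t-1}\big[\omega_t\|r_t\|^2\big]\Big]\le\frac{6v\tau}{\beta}.$$
*On $\mathcal A$, we also have $\mathbb E_t[1+\|h_t\|^2]\le10\chi$ for $0\le t\le n$.*

The proofs are in Appendices B and C. Lemma 4.3 does not assume that earlier stages succeeded. This is why their errors are not amplified.

### 4.4 From local consistency to global coherence

For a word $x$ of length $n\le d-1$ with $p(x)>0$, define
$$W_{ij}(x)=\frac{p(x_{1:i-1})}{p(x_{1:j})}\sum_a\big\|Q\big((x_{i+1:j}\,a)^*\big)\big\|,\qquad1\le i\le j\le n.$$
Call $x$ *typical* if all $W_{ij}(x)\le M$. Prefixes of typical words are typical.

**Lemma 4.4.** *The word $X_{1:d-1}$ is typical with probability at least $1-\varepsilon$. If $x\in\mathcal V^n$ is typical and $\|r_t(x)\|\le\theta$ for all $t\le n$, then*
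$$\sum_a\big|\langle\Omega,A_ah_n(x)\rangle-p(a\mid x)\big|\le\beta/2 .$$

The proof is in Appendix D. The second claim concerns one word at a time, so it does not matter that $h_t$ looks at later tokens.

**Proof of Theorem 3.1.** Call a word $x$ *covered* if $p(x)>0$ and
$$\hat p(x_t\mid x_{1:t-1})\ge(1-\varepsilon/d)\,p(x_t\mid x_{1:t-1})\quad\text{for all }t\le|x| .$$
In stage $n$, every covered $x\in\mathcal V^n$ satisfies $\mu_t(x)\ge(1-\varepsilon)p(x)\ge p(x)/2$ for all $t$.

Draw a test word $X\sim p$ of length $d$, independently of training. Let $\mathcal B_n$ be the event that $X_{1:n}$ is covered and the output round of stage $n$ is accurate. We have
$$\|r_t\|^2=\big(\omega_t\|r_t\|^2\big)\big(1+\|h_{t-1}\|^2\big)\big(1+\|h_t\|^2\big).$$
Apply Hölder's inequality to the three factors. Bound $p$ by $2\mu_{t-1}$ in the first two and by $2\mu_t$ in the third. Lemma 4.3 gives
$$\mathbb E\big[\mathbf 1_{\mathcal B_n}\|r_t(X_{1:n})\|^{2/3}\big]\le\left(\frac{12v\tau}{\beta}\,(20\chi)^2\right)^{1/3}\le\frac{\varepsilon}{d^2}\,\theta^{2/3}.$$
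By Markov's inequality, $\mathbb P[\mathcal B_n,\ \|r_t(X_{1:n})\|>\theta]\le\varepsilon/d^2$.

Now suppose that $\mathcal B_n$ holds, $x=X_{1:n}$ is typical, and all residuals at $x$ are at most $\theta$. By Lemma 4.4, the estimated vector is within $\beta/2+\sqrt v\,\eta\le\beta$ of $p(\cdot\mid x)$ in Euclidean norm. Projection does not increase this distance. Hence
$$\hat p(a\mid x)\ge(1-v\beta)\big(p(a\mid x)-\beta\big)+\beta\ge(1-\varepsilon/d)\,p(a\mid x),$$
so $X_{1:n+1}$ is covered.

The empty word is covered. A union bound over atypicality, inaccurate output rounds and the pairs $(n,t)$ shows that $X$ fails to be covered with probability at most $\varepsilon+d\eta+\varepsilon\le3\varepsilon$. On covered words of length $d$ we have $\hat p\ge(1-\varepsilon)p$. Therefore
$$\mathbb E\,\mathrm{TV}(p,\hat p)=\mathbb E\sum_x\big(p(x)-\hat p(x)\big)_+\le4\varepsilon .$$
Finally, $N\le(dv\chi/\varepsilon)^{O(1)/(1-\alpha)}$, so Lemma 4.2 gives the stated cost. ∎

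## 5 Hierarchical and scale-free data

### 5.1 Grammars with hidden parse trees

Consider a grammar with $L$ levels above the tokens and at most $v$ symbols per level. Each nonterminal $c$ has a law $\pi_c$ on the level below and a transition matrix $T_c$ in detailed balance with $\pi_c$. To expand $c$, draw its first child from $\pi_c$. After each child, stop with probability $1/s$, where $s\ge2$ is an integer. Otherwise draw the next child using $T_c$.

Roots are independent and identically distributed. Sentences are concatenated without separators into a stationary sequence, and their mean length is $s^L$.

**Corollary 5.1.** *For every such grammar, the law of $d=s^L$ consecutive tokens can be learned from windows of length $2d$, to expected total variation error $\varepsilon$, with time and sample size*
$$\big(v\,d^{\,1+\log v/\log s}/\varepsilon\big)^{O(1)}.$$

For fixed $v$ and $s$, this is the polynomial dependence on sentence length that Favero et al. predict for random rules. Here the rules are arbitrary subject to detailed balance. The grammar may be ambiguous, and the learner never sees a constituent boundary.

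### 5.2 Signals with power-law correlations

Fix $0<\delta<1/2$. Let $Z$ be fractionally integrated noise: the centered, unit-variance stationary Gaussian sequence with spectral density proportional to $|1-e^{i\phi}|^{-2\delta}$. Its correlations decay as $t^{2\delta-1}$ (Hosking, 1981). Let each token $X_t$ be drawn from $Z_t$ by the same unknown memoryless channel.

**Proposition 5.2.** *For $d\ge2$, the sequence $X$ satisfies Assumption 2.1 with the identity involution, and Assumption 2.2 with $\alpha=1/2$ and $\chi=d^{C_\delta}$. The constant $C_\delta$ depends only on $\delta$. Thus $X$ is learnable in polynomial time for fixed $\delta$.*

For $X_t=\operatorname{sign}Z_t$, the correlations follow a power law, so no finite HMM generates the sequence. Both results of this section are proved in Appendix F.

## 6 Conclusions

We have shown that predicting the neighborhood suffices to learn stationary reflection-positive sequences with a decaying correlation spectrum. Positivity makes the geometry of the latent variables measurable. Spectral decay limits how many features are needed. Relearning the latents on hybrid data keeps errors from multiplying as the length grows.

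The exponents are large, and we have not optimized them. The theorem is one-dimensional and does not cover data with an arrow of time, such as natural language or turbulence. It remains open whether $\alpha=1$ suffices, and whether gradient descent on a denoising loss finds comparable features.

# Supplementary Material

## A The latent space: proof of Lemma 4.1

The kernel $p(xy^*)$ is symmetric because $(xy^*)^*=yx^*$. To see that it is positive semidefinite, apply Assumption 2.1 to a finite sum $f(z)=\sum_xb_x\mathbf 1[z\text{ ends with }x]$. It is therefore the Gram kernel of vectors $Q(x)$. Let $\mathcal H$ be their closed span.

Stationarity gives $Q(x)=\sum_aQ(ax)$, as one checks against each $Q(y)$. Also $\|Q(x)\|^2=p(xx^*)\le p(x)$. In particular, $Q(x)=0$ when $p(x)=0$.

Fix a letter $a$ and finitely many coefficients $b_x$. Put $w_j=\sum_xb_xQ(x(aa^*)^j)$. Since $(aa^*)^*=aa^*$, the inner product $\langle w_i,w_j\rangle$ depends only on $i+j$. Hence $\|w_j\|^2\le\|w_{j-1}\|\,\|w_{j+1}\|$. The norms are also bounded by $\sum_x|b_x|$. A bounded log-convex sequence is nonincreasing, so $\|w_1\|\le\|w_0\|$. Therefore
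$$\Big\|\sum_xb_xQ(xa)\Big\|^2=\langle w_1,w_0\rangle\le\|w_0\|^2 .$$
Thus $Q(x)\mapsto Q(xa)$ extends to a contraction $A_a$. Both sides of (1) equal $p(xy)$ at $w=Q(x)$, which proves (1).

For $p(x)>0$ we have $q(x)=\sum_a\frac{p(ax)}{p(x)}q(ax)$. Jensen's inequality then gives $K_t\preceq K_{t+1}$. Finally, $K_d$ has the same nonzero eigenvalues as the Gram matrix of the vectors $Q(x)/\sqrt{p(x)}$ with $|x|=d$. That matrix is the co-occurrence matrix with its columns permuted by $y\mapsto y^*$. ∎

## B Sampling noise and running time: proof of Lemma 4.2

Note that $d$, $v$ and $1/\eta$ are at most $N$. Each list holds at most $2N$ features. Every quantity estimated in step 1 is the mean of a variable in $[-1,1]$. Each such variable can be sampled from one window and the model, because the words involved have length at most $n+1\le d$. By Hoeffding's inequality, $\mathrm{poly}(N,1/\zeta)$ samples make all estimates accurate to $\zeta$ with probability at least $1-\eta$.

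Both $S_t$ and $\hat S_t$ are positive semidefinite. Hence the coefficients of $h_t(x)$ have $\ell_1$ norm at most $2N$, and
$$\|(I+\hat S_t)^{-1}-(I+S_t)^{-1}\|\le\|\hat S_t-S_t\|\le2N\zeta .$$
It follows that $\|h_t-h_t^\circ\|\le4N^2\zeta$ everywhere.

Consider the inner products among $\Omega$, the latents at $x$ and $x'$, and their images under the $A_a$. Each has size at most $4N^2$ and is computed to within $4N^2\zeta$. Replace negative estimates of squared norms by zero. Each $\langle\Phi(x),\Phi(x')\rangle$ is then a known factor in $[0,1]$ times a fixed rational function of boundedly many such inner products, with denominator at least $1$. Its error is therefore $N^{O(1)}\zeta$. Taking $\zeta$ to be a suitable inverse power of $N$ makes the round accurate.

A feature at $x$ is computed from stored constants, the numbers $\hat p_t(x)$, and earlier features *at the same word* $x$. Given the $\hat p_t(x)$, all features of a stage thus cost $N^{O(1)}$ operations. The $\hat p_t(x)$ come from running each earlier stage once on the corresponding prefix. Costs therefore add over stages. This bounds evaluation, sampling from $\hat p$ and $\mu_t$, and training. ∎

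## C Local consistency: proof of Lemma 4.3

Condition on the earlier stages.

**Probes are bounded.** Let $a=\|h_{t-1}\|$ and $b=\|h_t\|$. Then $\|r_t\|\le a(1+b)$. Both $\|\Phi_t\|$ and $\|u_t\|$ are at most
$$\frac{a}{1+a^2}\cdot\frac{(1+b)^2}{1+b^2}\le1 .$$
Since $\hat p_t\ge\beta$, we also have $\|\Phi_t'\|\le1$.

**The potential.** Fix a position $t\ge1$ and define
$$J=\min_{U_j\in\mathcal H}\ \mathbb E_t\Big\|\sum_jg_{t,j}U_j-q_t\Big\|^2+\sum_j\|U_j\|^2 .$$
Initially $J=\operatorname{tr}K_t\le\chi$. It is nonnegative and cannot increase when features are appended. The minimizing predictor is $h_t^\circ$.

Put $e^\circ=h_t^\circ-q_t$. For each $z\in\mathcal H$, the function $\langle z,e^\circ\rangle$ is the error of the scalar ridge regression of $\langle z,q_t\rangle$. Comparison with the zero predictor gives
$$\mathbb E_t[e^\circ e^{\circ\top}]\preceq K_t\preceq K_d\preceq I.\tag{4}$$
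In an accurate round, the $L^2(\mu_t)$ norm of $h_t$ is therefore at most $2\sqrt\chi+\eta\le3\sqrt\chi$. Together with $\|h_0\|=1$, this proves the second claim.

Append a feature $f$ with $|f|\le1$, and give it the coefficient $-\frac12\mathbb E_t[fe^\circ]$. This shows that $J$ decreases by at least $\frac12\|\mathbb E_t[fe^\circ]\|^2$.

**A correlated probe gives a useful feature.** Fix one of the probes $\Phi$ attached to position $t$. Let $\Gamma=\mathbb E_t[e^\circ\Phi^\top]$ and $\Sigma=\mathbb E_t[\Phi\Phi^\top]$. By (4) and Cauchy–Schwarz, $\Gamma^\top\Gamma\preceq\Sigma$.

The exact feature $f=\langle\Phi,\Phi(x')\rangle$ has $\mathbb E_t[fe^\circ]=\Gamma\Phi(x')$. Averaging over $x'\sim\mu_t$,
$$\mathbb E_{x'}\|\Gamma\Phi(x')\|^2=\operatorname{tr}(\Gamma^\top\Gamma\Sigma)\ge\operatorname{tr}\big((\Gamma^\top\Gamma)^2\big)\ge\|\Gamma\|^4 .$$
In an accurate round, the computed feature differs from $f$ by at most $\eta$. By (4), this changes $\|\mathbb E_t[fe^\circ]\|^2$ by at most $2\eta$. The expected decrease of $J$ is then at least $\frac12\|\Gamma\|^4-\eta$. Summing over the $N$ rounds shows that, at the output round,
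$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\Gamma\|^4\big]\le2\chi/N+2\eta\le4\eta .$$
By Jensen's inequality, $\mathbb E[\mathbf 1_{\mathcal A}\|\Gamma\|]\le(4\eta)^{1/4}\le\tau/k$.

Let $D$ be any contraction from the probe's space to $\mathcal H$. Split $e^\circ$ along the span of the top $k$ eigenvectors of $K_d$, or of all those with nonzero eigenvalue if there are fewer. The part in this span contributes at most $k\|\Gamma\|$ to $|\mathbb E_t\langle D\Phi,e^\circ\rangle|$. By (3) and (4), the remaining part contributes at most $\tau$. Write $e_t=h_t-q_t$. On $\mathcal A$ we have $\|e_t-e^\circ\|\le\eta\le\tau$, so
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\,\big|\mathbb E_t\langle D\Phi,e_t\rangle\big|\Big]\le3\tau.\tag{5}$$

**Residuals are correlations with probes.** Work on the support of $\mu_{t-1}$ and let $p_t=p(x_t\mid x_{1:t-1})$. The ideal latents satisfy $p_tq_t=A_{x_t}q_{t-1}$ and $p_t=\langle\Omega,A_{x_t}q_{t-1}\rangle$. Subtracting these identities from the definitions of $r_t$ and $c_t$ gives
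$$r_t=p_te_t+\langle\Omega,A_{x_t}e_{t-1}\rangle h_t-A_{x_t}e_{t-1},$$
where $e_0=0$. Take the inner product with $\omega_tr_t$:
$$\omega_t\|r_t\|^2=p_t\langle\Phi_t,e_t\rangle+\langle A_{x_t}^\top u_t,e_{t-1}\rangle .$$
The left side is nonnegative, so dividing by $\hat p_t\le1$ can only increase it. Moreover, $\mu_{t-1}\,p_t/\hat p_t=\mu_t$. Define the contraction $D$ by $D(\mathbf e_a\otimes u)=A_a^\top u/\sqrt v$. Then
$$\mathbb E_{t-1}\big[\omega_t\|r_t\|^2\big]\le\mathbb E_t\langle\Phi_t,e_t\rangle+\frac{\sqrt v}{\beta}\,\mathbb E_{t-1}\langle D\Phi_t',e_{t-1}\rangle .$$
The last term vanishes for $t=1$. Applying (5) at positions $t$ and $t-1$ gives the bound $3\tau(1+\sqrt v/\beta)\le6v\tau/\beta$. ∎

## D Stability on typical words: proof of Lemma 4.4

**Typicality.** Write $W_{ij}=UV$, where
$$U=\frac{\sum_a\|Q((x_{i+1:j}a)^*)\|}{p(x_{i+1:j})},\qquad V=\frac{p(x_{1:i-1})\,p(x_{i+1:j})}{p(x_{1:j})}.$$
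Under $p$, we have $\mathbb EV\le v$ and
$$\mathbb EU\le\sum_{|z|=j-i+1}p(z)\|q(z)\|\le\sqrt\chi .$$
By Cauchy–Schwarz, $\mathbb E\sqrt{W_{ij}}\le\sqrt{v\chi}$. Hence $\mathbb P[W_{ij}>M]\le\varepsilon/d^2$, and a union bound proves the first claim.

**Propagation of residuals.** Fix $x$. Put $C_j=c_1\cdots c_j$, with $C_0=1$, and $\Lambda_j=C_j/p(x_{1:j})$. Iterating $c_th_t=A_{x_t}h_{t-1}+r_t$ gives
$$C_jh_j=Q(x_{1:j})+\sum_{i\le j}C_{i-1}A_{x_{i+1:j}}r_i .$$
Apply $\langle\Omega,A_a\,\cdot\,\rangle$ and use (1):
$$\big|C_j\langle\Omega,A_ah_j\rangle-p(x_{1:j}a)\big|\le\theta\sum_{i\le j}|\Lambda_{i-1}|\,p(x_{1:i-1})\,\big\|Q\big((x_{i+1:j}a)^*\big)\big\|.\tag{6}$$

For $j<n$, take $a=x_{j+1}$ and divide by $p(x_{1:j+1})$. Lemma 4.1 gives $\|Q(y^*)\|\le\sum_b\|Q((yb)^*)\|$, so
$$|\Lambda_{j+1}-1|\le\theta\sum_{i\le j}|\Lambda_{i-1}|\,W_{i,j+1}.$$
Since $nM\theta\le\beta/12$, induction gives $|\Lambda_j-1|\le2nM\theta\le1/4$ for all $j\le n$.

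For $j=n$, sum (6) over $a$ and divide by $p(x)$:
$$\sum_a\big|\Lambda_n\langle\Omega,A_ah_n\rangle-p(a\mid x)\big|\le2nM\theta .$$
The error in the lemma is thus at most
$$\Lambda_n^{-1}\big(2nM\theta+|\Lambda_n-1|\big)\le6nM\theta\le\beta/2 .\qquad∎$$

## E Consequences and limits

**Memoryless channels.** Suppose $Y$ comes from $X$ through a memoryless channel that commutes with the involutions. The form in Assumption 2.1 for $Y$, evaluated at $f$, equals the form for $X$ evaluated at $\mathbb E[f(Y)\mid X]$. Conditional expectation is a contraction in $L^2$. So $Y$ is reflection positive, and its $i$-th canonical correlation is at most that of $X$. The same argument applies when $X$ is real-valued.

**Proof of Corollary 3.2.** The case $d=1$ is frequency estimation, so let $d\ge2$. Use the pair tokens $(X_{t-1},X_t)$ with the involution $(a,b)^*=(b,a)$. The two arguments of $f$ in Assumption 2.1 then encode $(X_{-t},\dots,X_0)$ and $(X_t,\dots,X_0)$.

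By the Markov property and detailed balance, these two words are independent and identically distributed given $(z_0,X_0)$. This gives mirror symmetry. It also shows that the form equals $\mathbb E\big[\mathbb E[f\mid z_0,X_0]^2\big]$, which is nonnegative and has rank at most $Hv$.

Apply Theorem 3.1 with length $d-1$, vocabulary size $v^2$, $\alpha=0$ and $\chi=Hv$. Decode the generated pairs, mapping inconsistent words arbitrarily. Decoding cannot increase total variation. Evaluating $\hat p$ on the encoding of a word also gives a positive function within expected $\ell_1$ distance $2\varepsilon$ of $p$. ∎

**Proof of Corollary 3.3.** Form a sequence whose $t$-th token consists of $Y_t$ and, independently with probability $1/d$, the clean token $X_t$. This is a memoryless channel that commutes with the involution, so it preserves both assumptions. It also maps a reversible HMM to another with the same hidden chain. Learn this sequence to accuracy $\varepsilon/(12d)$.

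The event that exactly position $i$ is revealed has probability $\gamma\ge1/(3d)$. Let $F(y,a)=\gamma\,\mathbb P[Y_{1:d}=y,X_i=a]$ be the probabilities of the corresponding words, and let $\hat F$ be their learned values. Output $\hat F(y,\cdot)$ after normalization.

For nonzero nonnegative vectors $u$ and $w$,
$$\|u\|_1\,\Big\|\frac u{\|u\|_1}-\frac w{\|w\|_1}\Big\|_1\le2\|u-w\|_1 .$$
Summing over $y$ bounds the expected error by $2\,\mathbb E\|F-\hat F\|_1/\gamma\le\varepsilon$. ∎

**Proof of Proposition 3.4(i).** Choose $S\subset\{0,1\}^r$ uniformly among sets of size $H$. The hidden state $z$ is uniform on $S$ and never moves. Each token is $(i,z_i)$ for a fresh uniform index $i$.

Reveal to the learner the hidden states of its windows, of which there are at most $H/4$. Let $B$ be the set of words that display all coordinates of an unrevealed element of $S$ and agree with that element throughout. Then $p(B)\ge\frac34(1-r^{-2})$. Given the learner's data, each unrevealed string belongs to $S$ with probability at most $H/2^r\le1/8$. Thus $\mathbb E\,\hat p(B)\le1/8$, and the expected error exceeds $1/2$. ∎

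**Proof of Proposition 3.4(ii).** We adapt the construction of Kearns et al. (1994) and Mossel & Roch (2006). Write each example, consisting of $r$ uniform bits and their noisy parity on a secret subset, as $d=r+1$ tokens tagged by position. Concatenate independent examples, apply a uniform shift, and reverse the whole sequence with probability $1/2$. This is a stationary mirror-symmetric HMM with $O(r)$ states, so its co-occurrence matrix has rank $O(r)$. Its windows can be simulated from examples.

Learn it with $\varepsilon=1/(1000d)$. With probability at least $9/10$, the total variation error is at most $1/(100d)$. A window of length $d$ is one complete forward example with probability $1/(2d)$. For each input, predict the label to which $\hat p$ gives more weight.

Every input on which this prediction differs from the parity contributes at least $0.8\cdot2^{-r}/(2d)$ to $\|p-\hat p\|_1$. So the predictor is correct on at least $95\%$ of inputs. To recover secret bit $i$, compare its predictions at random pairs of inputs that differ only in coordinate $i$, and take a majority vote. ∎

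## F Hierarchical and scale-free data

**Proof of Corollary 5.1.** Take as hidden state the current token together with its $L$ ancestors. There are at most $v^{L+1}=v\,d^{\log v/\log s}$ states. Let $\pi$ be the law obtained by drawing a root and then one child per level from the laws $\pi_c$.

A step first chooses a level $\ell$, independently of the state. Level $\ell<L$ has probability $s^{-\ell}(1-1/s)$, and level $L$ has probability $s^{-L}$. The step then moves the level-$\ell$ symbol using $T_c$, where $c$ is its parent, or redraws it if it is the root. Finally it redraws all lower symbols.

For a move from $a$ to $a'$ at level $\ell<L$, the probability flow under $\pi$ is proportional to
$$\pi(\text{upper symbols})\;\pi_c(a)T_c(a,a')\;\pi(\text{old lower symbols}\mid a)\;\pi(\text{new lower symbols}\mid a').$$
This is symmetric in the old and new states. A move at level $L$ is an independent draw from $\pi$, so its flow is symmetric too. The chain is therefore reversible, and Corollary 3.2 applies. ∎

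**Proof of Proposition 5.2.** By Appendix E, it suffices to treat $Z$. Its covariance at lag $t\ge0$ is (Hosking, 1981)
$$\frac{\Gamma(1-\delta)\,\Gamma(t+\delta)}{\Gamma(\delta)\,\Gamma(t+1-\delta)}=\int_0^1\rho^t\,d\nu(\rho),\qquad\nu=\mathrm{Beta}(\delta,1-2\delta).$$
Identify $b\in\mathbb R^d$ with the polynomial $b(z)=\sum_{i<d}b_iz^i$. The variance of $\sum_ib_iZ_{-i}$ and its covariance with $\sum_ib_iZ_{i+1}$ are, respectively,
$$\mathsf T(b)=\int\!\!\int|b(e^{i\phi})|^2\,dP_\rho(\phi)\,d\nu(\rho),\qquad\mathsf H(b)=\int\rho\,b(\rho)^2\,d\nu(\rho)\ge0 .$$
Here $P_\rho$ is the Poisson probability measure on the circle.

Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the eigenvalues of $\mathsf H$ relative to $\mathsf T$. Diagonalizing both forms splits the block and its mirrored neighbor into independent Gaussian pairs with correlations $\sigma_j$. By Mehler's formula, the form in Assumption 2.1 is diagonal in Hermite polynomials, with eigenvalues $\prod_j\sigma_j^{n_j}\ge0$ for integers $n_j\ge0$. This holds for every $d$, and $Z$ is invariant under time reversal. So $Z$ is reflection positive, and
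$$\sum_i\lambda_i^{1/2}\le\prod_j(1-\sqrt{\sigma_j})^{-1}.\tag{7}$$

The theorem of Helson & Szegő (1960) applies to a spectral density $e^{u+\tilde w}$, where $u$ is bounded, $\|w\|_\infty<\pi/2$, and $\tilde w$ is the conjugate function of $w$. It states that the supremum of the correlations between linear functionals of the past and of the future is below $1$. For our density, take $u$ constant and $w=\pm2\delta\arg(1-e^{i\phi})$, so that $\|w\|_\infty\le\pi\delta$. Hence $\sigma_1\le\sigma_*<1$, with $\sigma_*$ depending only on $\delta$.

We bound the other $\sigma_j$ by rational approximation, a standard method for Hankel matrices (Beckermann & Townsend, 2017). Let $R=\lceil2\log_2d\rceil$ and $z_j=1-2^{-j}$. Suppose $b$ vanishes to order $n\ge1$ at each of $z_0,\dots,z_R$ and at $1$. There are two cases for $\rho\in[0,1)$.

- If $\rho\in[z_j,z_{j+1}]$ with $j\le R$, let $B(z)=(z-z_j)/(1-z_jz)$. This has modulus $1$ on the circle and at most $1/2$ at $\rho$. Subharmonicity of $|b/B^n|^2$ gives $b(\rho)^2\le4^{-n}\int|b|^2dP_\rho$.
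- If $\rho\ge z_{R+1}$, then $1-\rho\le1/(2d^2)$. Taylor's theorem gives $|b(\rho)|\le\|b\|_1(2d)^{-n}\le2^{-n}\|b\|_2$.

The spectral density is bounded below, so $\|b\|_2^2\le O_\delta(1)\,\mathsf T(b)$. Thus $\mathsf H\le O_\delta(4^{-n})\,\mathsf T$ on a subspace of codimension at most $n(R+2)$. The min–max principle gives $\sigma_j=O_\delta(4^{-n})$ for $j>n(R+2)$. Therefore $\sum_j\sqrt{\sigma_j}=O_\delta(\log d)$, and (7) is at most
$$\exp\Big(\frac{\sum_j\sqrt{\sigma_j}}{1-\sqrt{\sigma_*}}\Big)\le d^{C_\delta}.\qquad∎$$
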